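# The Price of Lanczos Acceleration for Local Resistance Distance Computation

Claude

*Autonomous unpublished manuscript*

## Abstract

The Lanczos Push algorithm of Yang et al. estimates a resistance distance locally in $\tilde O(\sqrt\kappa)$ iterations, where $\kappa$ is the condition number of the graph. Random-walk estimators take $\tilde O(\kappa)$ steps. We show that this acceleration has an unavoidable price in queries. Our lower bounds hold for every randomized algorithm that reads a simple unweighted graph in $R$ adaptive rounds.

First, let $Q^*$ be the best query bound for relative error $\delta$ that is independent of the graph's size and degrees. We prove that
$$\log Q^*=\Theta\big(\kappa\log^2(1/\delta)/R+\log(\kappa/\delta)\big)$$
once $R\ge C\sqrt\kappa\log(1/\delta)$, and that $Q^*=\infty$ a constant factor below this threshold. A polynomial query budget therefore allows at most a logarithmic acceleration.

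Second, for absolute error $\epsilon$ and smaller endpoint degree $d$, an algorithm with $\tilde O(\sqrt\kappa)$ rounds needs $\tilde\Omega(\kappa^{3/2}/(\epsilon\sqrt d))$ queries when $\kappa\epsilon^{-2/3}\lesssim d\lesssim\kappa/\epsilon$ and $1/\epsilon$ is polynomial in $\kappa$. Inside this range the bound is polynomially larger than the known optimum $\tilde\Theta(\kappa^3/(\epsilon d)^2)$ for unrestricted rounds.

## 1 Introduction

The resistance distance (RD) $r_{\mathcal G}(s,t)$ is the voltage needed to send one unit of current from $s$ to $t$ when every edge is a unit resistor. It serves as a similarity measure and as the sampling weight in spectral sparsification [18]. On a large graph, one wants to estimate it from a few adjacency-list queries.

Many local estimators are built on the power series of the random walk [2–5] and take $\tilde O(\kappa)$ sequential steps. Plain sampling reaches absolute error $\epsilon$ with $\tilde O(\kappa^3/(\epsilon d)^2)$ queries, where $d=\min\{d_s,d_t\}$ [3]. Since $r_{\mathcal G}(s,t)\ge1/d$, it gives a constant relative error with $\mathrm{poly}(\kappa)$ queries on every graph.

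Yang, Lin, Li, Liao and Wang [1] start from the Lanczos recurrence instead. Their Lanczos Push needs only $\sqrt\kappa\log(\kappa/\epsilon)$ iterations, and they suggest that this explains its practical advantage. Its cost bound is $\tilde O(\kappa^{2.75}C_1C_2/(\epsilon\sqrt d))$, where $C_1,C_2$ depend on the instance. Even without $C_1C_2$, this grows like $\sqrt d$ at constant relative error.

Can a better algorithm combine the iteration count of Lanczos with the query count of random walks? Existing lower bounds cannot answer this. The $\Omega(\kappa)$ bound of [1] and the nearly tight bound of Cui, Wei and Yang [6] allow unlimited adaptivity, so they can never exceed the cost of sampling.

We answer the question negatively.

- **An exponential trade-off.** With $R$ rounds and relative error $\delta$, every algorithm needs $\Omega(\min\{e^{c\kappa\log^2(1/\delta)/R},\sqrt d/\kappa^{3/4}\})$ queries (Theorem 7). A Chebyshev random-walk estimator matches the exponent up to a constant (Theorem 1 and Corollary 9).
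- **A polynomial barrier at the Lanczos iteration count.** With $\tilde O(\sqrt\kappa)$ rounds, every algorithm needs $\tilde\Omega(\kappa^{3/2}/(\epsilon\sqrt d))$ queries in the range stated in the abstract (Theorem 8). Hence the factor $1/(\epsilon\sqrt d)$ in the bound for Lanczos Push cannot be improved there while keeping its iteration count.

The lower bounds allow arbitrary computation between rounds. In particular, an algorithm may branch, prune or restart its search using everything it has seen.

## 2 Preliminaries

### 2.1 Notations and Concepts

Graphs are connected, simple and unweighted, with $n$ vertices and $m$ edges. Let $\mathbf A$ and $\mathbf D$ be the adjacency and degree matrices, and let $\mathcal A=\mathbf D^{-1/2}\mathbf A\mathbf D^{-1/2}$. The condition number is $\kappa(\mathcal G)=2/\mu_2$, where $\mu_2$ is the smallest nonzero eigenvalue of $\mathbf I-\mathcal A$. With $\mathbf x=\mathbf D^{-1/2}(\mathbf e_s-\mathbf e_t)$, we have $r_{\mathcal G}(s,t)=\mathbf x^T(\mathbf I-\mathcal A)^\dagger\mathbf x$.

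Let $\mathbb G(\kappa,d)$ be the class of instances with $\kappa(\mathcal G)\le\kappa$ and $\min\{d_s,d_t\}=d$. On this class,
$$1/d\le r_{\mathcal G}(s,t)\le\kappa/d.\tag{1}$$
The left inequality holds because $d$ edges carry the whole unit flow. The right one holds because $\|\mathbf x\|_2^2\le2/d$.

For an absolute error $\epsilon$ we write
$$\delta=\epsilon d/\kappa,\qquad \ell=\ln(1/\delta).$$
By (1), relative error $\delta$ implies absolute error $\epsilon$. We prove the upper bound for relative error and the lower bounds for absolute error, so each result covers both.

We use the adjacency model of [1]. Vertices are labelled $1,\dots,n$. A query asks for the degree of a vertex, its $i$-th neighbor, or a uniformly random vertex (a *jump*).

**Definition 1.** An *$(R,Q)$-algorithm* is given $s,t,n,m$ and the problem parameters. It makes at most $Q$ queries in at most $R$ rounds. The queries of a round may depend on its coins and on the answers from earlier rounds. It is *$\epsilon$-accurate* on a class if, on every instance of the class, it has absolute error at most $\epsilon$ with probability at least $0.6$.

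The letters $c$ and $C$ denote positive absolute constants.

### 2.2 Existing Bounds and Their Limitations

One iteration of Lanczos Push reads the adjacency lists of the current support and then the degrees of the vertices found. So $k$ iterations take $O(k)$ rounds. The same holds for any other pruning or sampling rule that advances one hop per iteration. Table 1 compares the bounds.

**Table 1. Rounds and queries for absolute error $\epsilon=\delta\kappa/d$.**

| Result | Rounds | Queries |
|---|---|---|
| Lanczos Push [1], under its Assumption 1 | $\tilde O(\sqrt\kappa)$ | $\tilde O(\kappa^{2.75}C_1C_2/(\epsilon\sqrt d))$ |
| Random walks [3] | $\tilde O(\kappa)$ | $\tilde O(\kappa^3/(\epsilon d)^2)$ |
| BiSPER [4] | $\tilde O(\kappa)$ | $\tilde O(\kappa^{7/3}/\epsilon^{2/3})$ |
| Lower bound [1, 7] | unrestricted | $\Omega(\kappa)$ |
| Optimal bound [6] | unrestricted | $\tilde\Theta(\min\{m,\kappa\epsilon^{-2/3},\kappa^3/(\epsilon d)^2\})$ |
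| **Theorem 1** | $R\ge C\sqrt\kappa\,\ell$ | $(\kappa/\delta)^{O(1)}e^{O(\kappa\ell^2/R)}$ |
| **Theorem 7** | any $R$ | $\Omega(\min\{e^{c\kappa\ell^2/R},\sqrt d/\kappa^{3/4}\})$ |
| **Theorem 8** | $\tilde O(\sqrt\kappa)$ | $\tilde\Omega(\kappa^{3/2}/(\epsilon\sqrt d))$ |

## 3 A Chebyshev Random Walk Method

We first show how to trade queries for rounds. Algorithm 1 applies Chebyshev acceleration to the $u$-step lazy walk and estimates the resulting polynomial by sampling. Here $T_k$ is the Chebyshev polynomial of the first kind. A small $u$ gives short walks but large coefficients.

**Algorithm 1: Chebyshev random walks for RD computation.**

1. Set $\Lambda=\log_2(4/\delta)$, $u=\min\{\lfloor\kappa\rfloor,\lfloor R^2/(16\kappa\Lambda^2)\rfloor\}$ and $k=\lceil\Lambda\sqrt{\kappa/u}\rceil$.
2. Set
$$F(y)=\frac{T_k\big(e^{u/\kappa}(\tfrac{1+y}2)^u\big)}{T_k(e^{u/\kappa})},\qquad p(y)=\frac{1-F(y)}{1-y}=\sum_{j<uk}p_jy^j.$$
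3. In parallel, run $\lceil48(uk)^249^k/\delta^2\rceil$ independent pairs of simple random walks of length $uk-1$, one walk $(X_j)$ from $s$ and one walk $(Y_j)$ from $t$.
4. With $f=\mathbf D^{-1}(\mathbf e_s-\mathbf e_t)$, output the average over the pairs of $Z=\sum_jp_j(f(X_j)-f(Y_j))$.

**Theorem 1.** Let $\kappa(\mathcal G)\le\kappa$, $\delta\le1/2$ and $R\ge4\sqrt\kappa\log_2(4/\delta)$. Algorithm 1 has relative error at most $\delta$ with probability at least $2/3$. It uses at most $R$ rounds and $(\kappa/\delta)^{O(1)}e^{O(\kappa\ell^2/R)}$ queries.

The exponential factor comes from the coefficients of $p$, so it may look like a weakness of this estimator. The next two sections show that no algorithm avoids it without paying a power of $d$. All proofs are in the appendix.

## 4 A Hidden-Layer Construction

### 4.1 The Construction

We build a layered graph whose last layer affects the RD and in which one cannot see which way is forward. Reading whole layers crosses the graph quickly. An algorithm that reads too little to meet the same place twice can only diffuse.

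The parameters are an even integer $\alpha\ge2$, an integer $h\ge\alpha$, and positive integers $\tau,W,N,d,B$. Put $a=\alpha^2$ and $U=NW\alpha$. We require $NaW\tau\le d\le B$.

**Arms.** An *arm* at a vertex $o$ consists of a new vertex $g$, called its *gate*, together with $\tau$ internally disjoint $o$–$g$ paths of length $\tau$ and $\tau^2$ leaves attached to $g$. Each gate receives exactly one more edge, its *link*, which joins it to another gate. An arm has resistance only $1$. However, crossing it takes $\tau$ rounds, and finding its link takes about $\tau^2$ queries.

**Cells.** A *cell* is a center vertex with $2a$ arms and one edge to $t$. Of its gates, $a$ have sign $+1$ and $a$ have sign $-1$.

**Blocks.** A *block* has layers $0,\dots,2h$ and a uniformly random bit $z$.

- Layer $0$ consists of $aW$ arms at $s$, with plus gates. Layer $2h$ consists of $aW$ arms at $t$. Each other layer consists of $W$ cells.
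- For $0\le j\le2h-2$, a uniformly random perfect matching links the plus gates of layer $j$ to the minus gates of layer $j+1$.
- The remaining links are called *final*. If $z=1$, they match the plus gates of layer $2h-1$ to the gates of layer $2h$ in a fixed way. If $z=0$, they pair up the plus gates within each cell of layer $2h-1$, and they pair up the gates of layer $2h$.

**The graph.** Take $N$ independent blocks that share only $s$ and $t$, with bits $z_1,\dots,z_N$. Attach leaves to $s$ until $d_s=d$. Attach $B$ *padding* leaves to $t$. Let $n_0$ be the number of non-padding vertices. The graph is simple and connected, and $n$, $m$ and all degrees are independent of the bits.

**The presentation.** The following choices are uniformly random and independent:

- the vertex labels;
- the order of the list of $t$;
- a numbering of the $2a$ arms of each cell;
- at each gate, the order of its leaves and its link, which fill the last $\tau^2+1$ positions of its list.

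All other list positions follow a fixed rule. In particular, a center lists its arms by their numbers.

**A running example.** Take $\alpha=h=2$ and $\tau=1$. A cell is then a center adjacent to $t$ and to eight gates, each with one leaf and one link. A search that enters a cell from the previous layer sees seven other gates. Four lead forward and three lead back, and all seven look alike.

### 4.2 Analysis of the Construction

The first two lemmas hold for every outcome of the random choices.

**Lemma 2 (Resistance).** We have $1/U\le r_{\mathcal G}(s,t)\le4/U$. The value $r_{\mathcal G}(s,t)$ depends only on $\sum_iz_i$. It drops by at least $\frac{2}{3NU}e^{-8h/\alpha}$ when this sum increases by one.

**Lemma 3 (Condition number).** $\kappa(\mathcal G)\le70\alpha^2\tau^2+24d/U$.

Next we restrict how the graph is explored.

**Definition 2.** A *crawler* makes no jumps and never queries $t$. It queries only $s$ and vertices returned in earlier rounds. In place of labels it receives *addresses*. The address of a vertex in a cell gives its block, the serial number of its cell in order of first appearance, and its position in that cell, including the arm number. Any other vertex is identified outright.

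Addresses determine degrees and equality of vertices, but they do not state the layer of a cell or the signs of its gates. We order the queries within each round arbitrarily.

A *probe* is a query to a previously unread position among the last $\tau^2+1$ positions of a gate. A block is *opened* when a probe finds one of its final links.

**Lemma 4 (Reduction to crawlers).** Let $B\ge200Qn_0$. For every $(R,Q)$-algorithm there is a crawler with the same limits whose success probability on the random graph is smaller by at most $0.01$.

**Lemma 5 (Opening one block).** Fix an $R$-round crawler, a block, and reals $J>0$ and $0<q\le W/2$. The probability that the block is opened within the first $J$ probes made in it is at most
$$\frac{4J}{\tau^2q}+\frac{2q^2}W+2q\exp\Big(-\frac{h^2\tau}{4R}\Big).$$

The three terms correspond to finding unusually many links, meeting a cell twice, and moving $h$ layers by luck.

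## 5 Lower Bounds

An accurate algorithm must open a constant fraction of the blocks. This gives our general bound.

**Theorem 6.** Let $\alpha\ge2$ be even, and let $h\ge\alpha$, $\tau\ge1$ and $N\ge100$ be integers. Suppose that
$$140\alpha^2\tau^2\le\kappa,\qquad d\ge\kappa N\alpha,\qquad\delta\le\frac{e^{-8h/\alpha}}{1500\sqrt N}.$$
Every $(R,Q)$-algorithm that is $\epsilon$-accurate on $\mathbb G(\kappa,d)$ satisfies
$$Q>\frac{N\tau^2}{40000}\min\left\{\sqrt{\frac d{\kappa N\alpha}},\ \exp\Big(\frac{h^2\tau}{4R}\Big)\right\}.$$
This holds even if accuracy is required only on graphs with $O(Qdh/\alpha)$ edges.

Short arms and many layers give an exponential bound.

**Theorem 7.** Let $\kappa\ge576$, $\delta\le e^{-20}$ and $d\ge9\kappa^{3/2}$. Every $(R,Q)$-algorithm that is $\epsilon$-accurate on $\mathbb G(\kappa,d)$ satisfies
$$Q\ge c\min\left\{e^{c\kappa\ell^2/R},\ \sqrt d/\kappa^{3/4}\right\}.$$

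Long arms and many blocks give a bound of the same form as the cost of Lanczos Push.

**Theorem 8.** Put $K=\max\{1,R\ln d/\sqrt\kappa\}$. Suppose that $K\le\sqrt\kappa/600$ and
$$K^{1/3}\kappa\,\epsilon^{-2/3}\le d\le e^{-20}\kappa/\epsilon.$$
Every $(R,Q)$-algorithm that is $\epsilon$-accurate on $\mathbb G(\kappa,d)$ satisfies
$$Q\ge\frac c{K^{5/2}}\cdot\frac{\kappa^{3/2}}{\epsilon\sqrt d}.$$

Finally, let $Q^*(\kappa,\delta,R)$ be the least $Q$ such that, for every $d$, some $(R,Q)$-algorithm is $(\delta\kappa/d)$-accurate on $\mathbb G(\kappa,d)$.

**Corollary 9 (Tight trade-off).** Let $\kappa$ exceed a sufficiently large constant and let $\delta\le e^{-20}$. If $R\le c\sqrt\kappa\,\ell$, then $Q^*=\infty$. If $R\ge C\sqrt\kappa\,\ell$, then
$$\ln Q^*(\kappa,\delta,R)=\Theta\Big(\frac{\kappa\ell^2}R+\ln\frac\kappa\delta\Big).$$
The same statements hold for relative error $\delta$.

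**Understanding the results.** By Corollary 9, a budget of $\mathrm{poly}(\kappa/\delta)$ queries requires $\Omega(\kappa\ell^2/\ln(\kappa/\delta))$ rounds. For $\delta\le\kappa^{-\Omega(1)}$ this is $\Omega(\kappa\ell)$, the length of the unaccelerated power series. In that regime only a constant factor can be saved.

At the iteration count of [1], the factor $K$ in Theorem 8 is polylogarithmic. The bound then exceeds the unrestricted optimum of [6] by a factor $\tilde\Omega((d\epsilon^{2/3}/\kappa)^{3/2})$. At the top of the range, where $d=\Theta(\kappa/\epsilon)$, random walks use $\tilde O(\kappa)$ queries and every accelerated algorithm uses $\tilde\Omega(\kappa/\sqrt\epsilon)$. In terms of the size of the hard graphs, this is $\tilde\Omega(m^{1/3})$.

On weighted graphs, the exponential bound needs neither a large weighted degree nor a small error. Give every edge of our graphs weight $1/d$. Then $s$ has weighted degree $1$, the condition number is unchanged, and the RD is multiplied by $d$. A size-independent algorithm thus needs $\Omega(e^{c\kappa/R})$ queries even for absolute error $e^{-20}\kappa$.

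## 6 Related Work

**RD estimation.** Local estimators were developed in [1–6, 8]. Query lower bounds appear in [1, 5–7], and [6] is the strongest and the closest to our work. Hiding information in degree-preserving edge switches follows [7], and forcing the algorithm to count switches follows [6]. None of these lower bounds restricts the number of rounds. The faster push primitives of [6, 9] are consistent with our results, since pushing from $s$ already reads its whole adjacency list.

**Adaptivity.** Raskhodnikova and Smith [15] show that adaptivity is essential for testing bounded-degree graphs. Canonne and Gur [16] prove a round hierarchy for specially constructed properties. Łącki et al. [17] generate long walks in few parallel rounds, but they process the entire graph.

**Techniques.** Coupling a search with a tree until its first collision goes back to Goldreich and Ron [10]. Layered random graphs in which a classical search loses its direction were used for quantum separations by Childs et al. [11] and by Gilyén, Hastings and Vazirani [12]. We adapt that idea so that it limits rounds while the resistance and the condition number stay under control.

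Estimating a polynomial from walk moments, at a cost exponential in its Chebyshev degree, follows Cohen-Steiner et al. [13]. Jin et al. [14] prove an exponential lower bound for spectrum estimation from non-adaptive walks on weighted graphs. They also use a leak to suppress long walks, which is the role of our edges to $t$.

## 7 Conclusion

We determined the size-independent trade-off between rounds and queries for RD estimation, up to a constant in the exponent. We also showed that the $1/(\epsilon\sqrt d)$ dependence in the bound for Lanczos Push is forced by its iteration count, in the range where degrees help sampling.

Two questions remain open. We have no upper bound matching Theorem 8, so the true cost at $\tilde O(\sqrt\kappa)$ rounds may be higher. Our results also give no separation for $d\le\kappa\epsilon^{-2/3}$, where $\tilde O(\kappa\epsilon^{-2/3})$ queries and $\tilde O(\sqrt\kappa)$ rounds might be achievable together.

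## A Omitted Proofs

Throughout, $r=r_{\mathcal G}(s,t)$.

### A.1 Proof of Theorem 1

The assumption on $R$ gives $1\le u\le\kappa$. Since $k\le2\Lambda\sqrt{\kappa/u}$, we have $uk\le2\Lambda\sqrt{\kappa u}\le\min\{R/2,2\kappa\Lambda\}$. A walk step takes one degree query and one neighbor query, so $R$ rounds suffice.

**Bias.** We have $F(1)=1$, so $p$ is a polynomial. For $y\in[-1,1-2/\kappa]$, the argument of $T_k$ in the numerator of $F$ lies in $[0,1]$. The denominator satisfies
$$T_k(e^{u/\kappa})\ge\tfrac12\big(1+\sqrt{u/\kappa}\big)^k\ge\tfrac12\,2^{k\sqrt{u/\kappa}}\ge2/\delta.$$
Hence $|F|\le\delta/2$ on that interval.

The vector $\mathbf x$ is orthogonal to the top eigenvector of $\mathcal A$. Let $x_i$ be its coordinates along the other eigenvectors, with eigenvalues $\lambda_i$. Then
$$|\mathbf x^Tp(\mathcal A)\mathbf x-r|=\Big|\sum_i\frac{x_i^2F(\lambda_i)}{1-\lambda_i}\Big|\le\frac{\delta r}2.$$
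Also $\mathbf x^T\mathcal A^j\mathbf x=f^T(\mathbf A\mathbf D^{-1})^j(\mathbf e_s-\mathbf e_t)=\mathbb E[f(X_j)-f(Y_j)]$. So $\mathbb EZ=\mathbf x^Tp(\mathcal A)\mathbf x$.

**Variance.** By the three-term recurrence, the absolute values of the coefficients of $T_k$ sum to at most $(1+\sqrt2)^k$. Those of $e^{u/\kappa}((1+y)/2)^u$ sum to at most $e$. So the coefficients $F_i$ of $F$ satisfy $\sum_i|F_i|\le7^k$.

Since $p_j=\sum_{i>j}F_i$, (1) gives $|Z|\le2uk7^k/d\le2uk7^kr$. By Chebyshev's inequality, the average is within $\delta r/2$ of $\mathbb EZ$ with probability at least $2/3$.

**Cost.** The algorithm makes $O((uk)^349^k/\delta^2)$ queries. Either $u\ge\kappa/2$ or $u\ge R^2/(32\kappa\Lambda^2)$, so $k\le3\Lambda+12\kappa\Lambda^2/R$. The stated bound follows. ∎

### A.2 Proof of Lemma 2

Leaves carry no current, and an arm has resistance $1$. So each link acts as a resistor of resistance $3$ between two centers, where $s$ and $t$ count as centers. When $z=0$, each final link joins a center to itself and carries no current.

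Hold $s$ at potential $1$ and $t$ at potential $0$. A potential equal to $v_j$ on the centers of layer $j$ satisfies Kirchhoff's law exactly when
$$\tfrac a3(2v_j-v_{j-1}-v_{j+1})+v_j=0\qquad(1\le j\le2h-1).$$
Here $v_0=1$. At the other end, $v_{2h}=0$ if $z=1$, and formally $v_{2h}=v_{2h-1}$ if $z=0$.

Define $\omega>0$ by $2\sinh(\omega/2)=\sqrt3/\alpha$. Then $1/\alpha\le\omega\le2/\alpha\le1$. The solutions for $z=1$ and $z=0$ are, respectively,
$$\phi_j=\frac{\sinh((2h-j)\omega)}{\sinh(2h\omega)},\qquad\psi_j=\frac{\cosh((2h-\frac12-j)\omega)}{\cosh((2h-\frac12)\omega)}.$$
The corresponding block conductances are $\gamma_1=\frac{aW}3(1-\phi_1)$ and $\gamma_0=\frac{aW}3(1-\psi_1)$.

Since $h\omega\ge1$, we have $1-\phi_1\le\omega\coth(2h\omega)\le3/\alpha$ and
$$1-\psi_1=\frac{2\sinh(\omega/2)\sinh((2h-1)\omega)}{\cosh((2h-\frac12)\omega)}\ge\frac{\sqrt3}\alpha e^{-1/2}\tanh1\ge\frac3{4\alpha}.$$

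The recurrence makes $\phi_j\psi_{j+1}-\phi_{j+1}\psi_j$ constant for $0\le j\le2h-1$. Comparing the two ends gives
$$\psi_1-\phi_1=\frac{\sinh\omega\,\cosh(\omega/2)}{\sinh(2h\omega)\cosh((2h-\frac12)\omega)}\ge2\omega e^{-4h\omega}\ge\frac2\alpha e^{-8h/\alpha}.$$
Thus $\alpha W/4\le\gamma_0<\gamma_1\le\alpha W$ and $\gamma_1-\gamma_0\ge\frac23\alpha We^{-8h/\alpha}$.

The blocks are in parallel, so
$$1/r=N\gamma_0+(\gamma_1-\gamma_0)\sum_iz_i\in[U/4,U].$$
Increasing the sum by one lowers $r$ by at least $(\gamma_1-\gamma_0)/U^2\ge\frac2{3NU}e^{-8h/\alpha}$. ∎

### A.3 Proof of Lemma 3

Let $f$ be a function on the vertices with $f(t)=0$. Let $E=\sum_{vw\in\mathcal E(\mathcal G)}(f(v)-f(w))^2$ be its energy, and let $E_H$ be the part of this sum on a subgraph $H$. By the Courant–Fischer theorem, it suffices to prove
$$\sum_vd_vf(v)^2\le(35a\tau^2+12d/U)E.\tag{2}$$

Consider an arm $H$ at $o$ with gate $g$. Cauchy–Schwarz gives three estimates.

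- A vertex $v$ on one of its paths $\pi$ satisfies $(f(v)-f(o))^2\le\tau E_\pi$.
- Averaging over the $\tau$ paths, $(f(g)-f(o))^2\le E_H$.
- A leaf $v$ satisfies $(f(v)-f(o))^2\le2E_H$.

Since $d_g\le3\tau^2$, these give $\sum_{v\in H\setminus o}d_v(f(v)-f(o))^2\le7\tau^2E_H$. The degrees in $H\setminus o$ sum to at most $4\tau^2$. Hence
$$\sum_{v\in H\setminus o}d_vf(v)^2\le14\tau^2E_H+8\tau^2f(o)^2.$$

Now sum over all arms and add the remaining vertices. A cell center $o$ gets total coefficient $16a\tau^2+2a\tau+1\le19a\tau^2$, and $f(o)^2$ is the energy of its edge to $t$. A padding leaf contributes the energy of its edge. A leaf of $s$ contributes at most $2f(s)^2$ plus twice the energy of its edge. The edge sets involved are disjoint, so
$$\sum_vd_vf(v)^2\le19a\tau^2E+(8NaW\tau^2+3d)f(s)^2.$$
Dirichlet's principle and Lemma 2 give $f(s)^2\le rE\le4E/U$. Finally, $32NaW\tau^2/U=32\alpha\tau^2\le16a\tau^2$, which proves (2). ∎

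### A.4 Proof of Lemma 4

Reveal the labels and the list of $t$ only when they are needed. In each round, first process the jumps, the neighbor queries at $t$, and the queries on labels not seen in earlier rounds.

Each such query needs at most one fresh uniform draw of a vertex. The pool for that draw contains at least $B-Q$ padding leaves and at most $n_0$ other vertices. So all draws give padding leaves, except with probability at most $Qn_0/(B-Q)\le0.01$.

The crawler simulates the algorithm and makes these draws itself, among the padding leaves only. It answers queries at padding leaves, and the degree query at $t$, without the oracle. All remaining queries concern $s$ or a vertex other than $t$ returned in an earlier round, so it forwards them. It gives each new vertex a uniformly random unused label.

The simulation can be coupled with the real run until the first draw that is not a padding leaf. ∎

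### A.5 Proof of Lemma 5

Fix the crawler's coins and all other blocks. We may assume that it obeys Definition 2 and the round limit on every answer sequence, by stopping it otherwise. In the chosen block, only probes have answers that are not determined by the transcript so far. Call a found link *new* if it was not found earlier from its other end.

**Step 1: few links are found.** Until the link of a gate is read in that gate's own list, its position is uniform among the unread ones. So a probe at a gate with at most $\tau^2/2$ earlier probes succeeds with conditional probability at most $2/\tau^2$.

During the first $J$ probes, at most $2J/\tau^2$ gates receive more than $\tau^2/2$ probes, and each of them yields at most one success. The expected number of successes is therefore at most $4J/\tau^2$. By Markov's inequality, there are more than $q$ with probability at most $4J/(\tau^2q)$.

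It remains to bound the probability that one of the first $\lfloor q\rfloor$ new links is final. From now on we stop the run after these links.

**Step 2: the cells form a forest.** Expose each link when it is found, and expose the identity and arm numbering of each cell when it first appears. A new non-final link *collides* if it ends in a cell that has already appeared.

Given everything exposed, the far end of a new non-final link is uniform among at least $aW-q$ gates. Fewer than $q$ cells have appeared, and they contain at most $aq$ of these gates. So the link collides with conditional probability at most $aq/(aW-q)\le2q/W$.

Consider the following *tree process*. Suppose a new link is found at a gate of sign $\xi$ in layer $j$.

- If $j+\xi=2h$, the block is opened.
- If $j+\xi=0$, the link ends at a uniformly random gate of layer $0$ whose link has not been found.
- Otherwise it ends in a fresh cell of layer $j+\xi$. The entrance arm has a uniformly random number. The other $2a-1$ arms, listed by number, have signs $\xi\eta$. Here $\eta$ is an independent uniformly random vector with $a$ entries $+1$ and $a-1$ entries $-1$.

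Because arm numberings are uniform, this is exactly the law of a real step conditioned on not colliding. So the real run and the tree process can be coupled to agree, except with probability at most $2q^2/W$. In the tree process, the cells form a forest whose roots lie in layer $1$.

**Step 3: the crawler is blind after layer $h$.** Call a cell *deep* if it or one of its ancestors lies in layer $h$. An *escape* is a new link found at a deep cell with $j+\xi\in\{0,2h\}$. Every opening is an escape.

Modify the tree process so that a new link at a deep cell always leads to a fresh deep cell, with layers now indexed by $\mathbb Z$. The two processes agree until the first escape.

In the modified process, neither the transcript nor the set of deep cells depends on the vectors $\eta$ of the deep cells. We may therefore draw these vectors after the run has ended. Condition on all other randomness, which fixes the forest and the found links.

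**Step 4: escapes are unlikely.** Fix one of the at most $q$ new links found at a deep cell. Let $o_1,\dots,o_\nu$ be the deep cells on the forest path to this link. Then $o_1$ lies in layer $h$ and was entered in direction $\xi_0=+1$. Let $\xi_i$ be the sign of the gate through which the path leaves $o_i$. An escape at this link requires $|S|=h$, where $S=\xi_1+\dots+\xi_\nu$.

In each cell, the entrance gate is returned first. Every other vertex of the cell is first returned along an edge inside the cell, in answer to a query at a vertex known from an earlier round. Distinct gates are at distance $2\tau$ inside the cell. Hence $\nu\le R/(2\tau)$.

The products $\xi_i\xi_{i-1}$ are fixed coordinates of the vectors $\eta$ of distinct deep cells. So they are independent, with mean $\theta=1/(2a-1)\le1/7$. Therefore
$$M=\sum_{i=1}^\nu(\xi_i-\theta\xi_{i-1})=(1-\theta)S+\theta(\xi_\nu-\xi_0)$$
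is a sum of martingale differences, each conditionally confined to an interval of length $2$. The Azuma–Hoeffding inequality gives $\Pr[|M|\ge y]\le2e^{-y^2/(2\nu)}$.

If $|S|=h$, then $|M|\ge(6h-2)/7\ge h/2$. This has probability at most
$$2e^{-h^2/(8\nu)}\le2e^{-h^2\tau/(4R)}.$$
A union bound over the links, together with Steps 1 and 2, proves the lemma. ∎

### A.6 Proof of Theorem 6

Suppose $Q$ is at most the stated bound. Set $W=\lceil48d/(\kappa N\alpha)\rceil$ and $B=200\max\{Q,1\}n_0$. Since $d\ge\kappa N\alpha$,
$$48d/\kappa\le U\le50d/\kappa.$$
The construction is valid, because $NaW\tau=U\alpha\tau\le d\le n_0\le B$. Lemma 3 gives $\kappa(\mathcal G)\le\kappa$, so every outcome lies in $\mathbb G(\kappa,d)$. Without the padding, the graph has $O(d+NWha\tau^2)=O(dh/\alpha)$ vertices and edges. This gives the size claim.

By Lemma 2, the values of $r$ for different sums $\sum_iz_i$ are at least
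$$\Delta=\frac{\kappa e^{-8h/\alpha}}{75Nd}$$
apart. The assumption on $\delta$ says that $2\epsilon/\Delta\le\sqrt N/10$.

Replace the algorithm by a crawler using Lemma 4. Put
$$q=\tfrac1{100}\min\{\sqrt W,e^{h^2\tau/(4R)}\},\qquad J=\tau^2q/100.$$
Then $Q\le NJ/4$, so at most $N/4$ blocks receive more than $J$ probes.

By Lemma 5, each block is opened within its first $J$ probes with probability at most $0.04+0.0002+0.02<1/16$. By Markov's inequality, more than $N/4$ blocks are opened in this way with probability at most $1/4$. So with probability at least $3/4$, at least $N/2$ blocks stay unopened.

Fix all randomness except the bits. The run is now a decision tree that reads $z_i$ only when it opens block $i$. At each leaf, the unread bits are independent and uniform. If at least $N/2$ bits are unread, their sum takes any given value with probability at most $\sqrt{2/N}$.

The output is within $\epsilon$ of $r$ for at most $1+2\epsilon/\Delta$ values of that sum. The conditional success probability is therefore at most
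$$(1+\sqrt N/10)\sqrt{2/N}<0.29.$$
Hence the original algorithm succeeds on the random graph with probability at most $0.01+0.25+0.29<0.6$. It is not $\epsilon$-accurate on some outcome, which is a contradiction. ∎

### A.7 Proof of Theorem 7

Take $\tau=1$ and $N=100$. Let $\alpha$ be the largest even integer not exceeding $\sqrt\kappa/12$, and let $h=\alpha\lfloor\ell/16\rfloor$. Then $\alpha\ge\sqrt\kappa/24$, $h\ge\alpha$ and $h\ge\sqrt\kappa\,\ell/768$.

We check the hypotheses of Theorem 6. Clearly $140\alpha^2\le\kappa$ and $\kappa N\alpha\le9\kappa^{3/2}\le d$. Since $\ell\ge20$,
$$e^{-8h/\alpha}/15000\ge e^{-\ell/2}/15000\ge\delta.$$
The two terms in the minimum of Theorem 6 are at least $\sqrt d/(3\kappa^{3/4})$ and $e^{c\kappa\ell^2/R}$. ∎

### A.8 Proof of Theorem 8

The range of $d$ is equivalent to $\delta\le e^{-20}$ and $d\ge K\kappa/\delta^2$. Choose an even integer $\alpha\in[48K,50K]$ and set
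$$h=\alpha,\qquad\tau=\Big\lfloor\frac{\sqrt\kappa}{12\alpha}\Big\rfloor,\qquad N=\Big\lfloor\Big(\frac{e^{-8}}{1500\,\delta}\Big)^2\Big\rfloor.$$
Since $K\le\sqrt\kappa/600$, we have $\tau\ge1$, and hence $\tau\ge\sqrt\kappa/(24\alpha)$. Also $N\ge100$, $N=\Theta(\delta^{-2})$ and $\kappa N\alpha\le K\kappa/\delta^2\le d$. So Theorem 6 applies.

Moreover,
$$\frac{h^2\tau}{4R}\ge\frac{\alpha\sqrt\kappa}{96R}\ge\frac{\ln d}2,$$
so the minimum in Theorem 6 is attained by its first term. Therefore
$$Q>\frac{N\tau^2}{40000}\sqrt{\frac d{\kappa N\alpha}}\ge\frac{c\sqrt{\kappa d}}{\delta K^{5/2}}=\frac c{K^{5/2}}\cdot\frac{\kappa^{3/2}}{\epsilon\sqrt d}.\qquad∎$$

### A.9 Proof of Corollary 9

Suppose $R\le\sqrt\kappa\,\ell/768$, and use the parameters of A.7. Then $R\le h$, while every final link is at distance more than $h$ from $s$ in $\mathcal G-t$. So no crawler opens any block. For every finite $Q$, the argument of A.6 now bounds the success probability by $0.01+0.29$. Hence $Q^*=\infty$.

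Now suppose $R\ge C\sqrt\kappa\,\ell$. Theorem 1 and (1) give the upper bound on $\ln Q^*$.

For the lower bound, letting $d\to\infty$ in Theorem 7 gives $Q^*\ge ce^{c\kappa\ell^2/R}$. Next apply Theorem 6 with $\alpha=h=2$, $\tau=\lfloor\sqrt\kappa/24\rfloor$, $N$ as in A.8, and $d\ge2\kappa N$. Its minimum is at least $1$, so $Q^*\ge c\kappa/\delta^2$. Averaging the logarithms of these two bounds proves the claim for sufficiently large $\kappa$.

The upper bound was proved for relative error, and by (1) the lower bounds apply to relative error as well. ∎
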